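# Exactly Minimax Proxies and Audits for Learning from Contaminated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a pool is drawn from $(1-\epsilon)q+\epsilon z$, auditing some of its points removes the contamination bias whatever proxy scores are used. The variance still depends on the proxy, the audit design and the unknown contaminant $z$. We ask which proxy and which audit are best against the worst $z$. We determine the exact local asymptotic minimax risk for smooth functionals in regular parametric and nonparametric models, at every fixed $\epsilon\in(0,1)$ and with no restriction on $z$. Under a simple random audit, the minimax estimator applies Huber's clipped score to the unaudited points. For maximum mean discrepancy (MMD), it is the contamination-corrected estimator with Huber's weights as its proxy. When the analyst may choose what to audit, we find the exact constant over all sequential designs. The optimal score then redescends whenever the audited fraction is at most $\epsilon$. For sparse audits the answer is the same in every model: one label is worth exactly $(1-\epsilon)/\epsilon$ clean observations. Cauchy weights attain this value and obey a finite-sample bound on every realized pool.

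## 1 Introduction

Nineteenth-century astronomers had to decide what to do with measurements that looked wrong and could not be checked. Peirce proposed rejecting them [1], and Newcomb proposed downweighting them [2]. Huber turned the choice into a game against an unknown contaminant and showed that clipping the score minimizes the worst-case asymptotic variance [3]. His solution requires symmetric contamination. Under asymmetric contamination, bias dominates variance, and exact variance theory has relied on restricting the contaminant or letting its mass vanish with the sample size [4–6].

Modern analysts can often check a few of their observations. Gligić and Farahi [7] combine proxy membership scores for a whole pool with exact labels for a random subset. Their contamination-corrected MMD (CC–MMD) is consistent for any contaminant and any proxy. They present this correction as complementary to Huber's and Tukey's losses, which limit the damage from contamination without removing it.

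Once auditing has removed the bias, Huber's game can be played against arbitrary contamination. **If every proxy is valid, which is best against the worst contaminant, and how much is one audited label then worth?**

We solve this game exactly. The best proxies turn out to be the weight functions of classical robust statistics. Huber clipping is minimax under a random audit (Theorem 3.1). A designed audit leads to a different explicit rule (Theorem 3.2), whose score redescends when labels are scarce (Proposition 3.3). If $m$ labels are chosen from a pool of size $N\gg m$, the minimax mean squared error is

$$\frac{\epsilon}{1-\epsilon}\cdot\frac{\sigma^2}{m},$$

where $\sigma^2$ is the efficiency bound for clean data (Theorem 3.4). For $\epsilon<1/2$, checking $m$ existing points therefore beats starting over with $m$ clean ones. The lower bounds cover all estimators, including those that learn a classifier from the audit.

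## 2 Audited Contamination Problem and the Target Risk

This section defines the risk and the corrected sums, and gives a first guarantee that holds for a fixed pool.

**Problem Setup.** We observe $W_1,\dots,W_N$ with hidden membership indicators $I_1,\dots,I_N$. The pairs are i.i.d., with

$$\Pr(I_j=0)=\epsilon'\le\epsilon,\qquad W_j\mid I_j=1\sim q'\in\mathcal Q,\qquad W_j\mid I_j=0\sim z .$$

Here $\mathcal Q$ is a model for the target and $z$ is arbitrary. We fix $\epsilon\in(0,1)$ and write

$$\alpha=1-\epsilon,\qquad \alpha'=1-\epsilon',\qquad \beta=\epsilon/\alpha .$$

A *random audit* reveals $I_j$ on a uniformly chosen set $L$ of $m$ indices. A *designed audit* chooses at most $m$ indices one at a time, using the whole pool, the labels seen so far and independent randomization. Upstream scores may also be supplied. Without an assumption on their quality they may be constant, so they do not change the worst-case risk.

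**Target Quantity and Minimax Risk.** We estimate $\theta(q')$, which takes values in a separable Hilbert space $\mathcal H$. Examples are a regression coefficient, a squared MMD and a kernel mean embedding.

Fix a centre $q\in\mathcal Q$ with tangent space $\mathcal T$ and efficient influence function $\psi_0$ [8, Ch. 25]. We assume $\sigma^2:=\mathbb E_q\|\psi_0\|^2>0$. Let $\mathcal U\subset L^2(q;\mathcal H)$ consist of the functions whose coordinates lie in $\mathcal T$ up to additive constants, so that $\psi_0\in\mathcal U$. A *gradient* is any $\psi\in L^2(q;\mathcal H)$ with $\psi-\psi_0\perp\mathcal U$. Gradients have mean zero. The regularity conditions in Appendix A concern only the clean model and are in force throughout.

The minimax risk near $q$ is

$$R(h)=\inf_{\text{procedures}}\ \sup_{\mathrm{TV}(q',q)\le h}\ \sup_{\epsilon'\le\epsilon,\ z}\ \mathbb E\|\widehat\theta-\theta(q')\|^2 .$$

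We denote it by $R_{\rm ran}$ or $R_{\rm des}$ according to the type of audit. We write $R\simeq V/N$ if $\liminf_N NR(h)$ and $\limsup_N NR(h)$ both tend to $V$ as $h\downarrow0$, and define $R\simeq V/m$ likewise. Only the target is localized. The contaminant ranges over all distributions.

**Corrected Estimator.** Let $\xi_j$ count how often point $j$ is selected, and let $\pi_j$ be its expectation under the design. For proxy scores $\widetilde I_j$ and an $\mathcal H$-valued function $f$, the corrected sum of [7] is

$$\widehat T(f)=\frac1N\sum_{j=1}^N\Big\{\widetilde I_j+\frac{\xi_j}{\pi_j}\,(I_j-\widetilde I_j)\Big\}f(W_j).\tag{1}$$

Points with $f(W_j)=0$ contribute zero. The sum is design-unbiased for $T(f)=N^{-1}\sum_jI_jf(W_j)$. Our estimators take $f$ to be a truncated gradient and return

$$\widehat\theta=\widehat D+\widehat T(f)/\widehat\alpha ,\tag{2}$$

where a small audited pilot supplies estimates $\widehat D$ of $\theta(q')-\mathbb E_{q'}f$ and $\widehat\alpha$ of $\alpha'$. We say that a choice of proxy and audit *attains* a constant if (2) does so as the truncation level grows and the pilot fraction shrinks.

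**Design-based guarantee.** One choice of proxy and audit gives a bound in which the values of the contaminants do not appear.

**Theorem 2.1 (Cauchy weights).** *Fix any pool, any labels, any $f$ and $\tau>0$. Set*

$$\widetilde I_j=\frac{\tau^2}{\tau^2+\|f(W_j)\|^2},$$

*and draw $m$ indices independently with probabilities proportional to $1-\widetilde I_j$. Let $S=N^{-1}\sum_jI_j\|f(W_j)\|^2$ and $\epsilon_N=N^{-1}\sum_j(1-I_j)$. Then*

$$\mathbb E_L\|\widehat T(f)-T(f)\|^2\le\frac{(S+\tau^2\epsilon_N)^2}{4\tau^2m}.$$

At $\tau^2=S/\epsilon_N$ the bound equals $\epsilon_NS/m$. It holds for unbounded $f$, and for contaminants chosen after inspecting the clean data. Theorem 3.4 shows that its constant is optimal.

## 3 Exact Minimax Guarantees

We describe procedures through *rules*. A rule consists of a function $u\in\mathcal U$, working contamination odds $\omega(w)\ge0$ and audit probabilities $\pi(w)$. It determines

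$$\widetilde I=\frac1{1+\omega},\qquad b=\frac{\pi}{\pi+\omega}\,u,\qquad \psi=(1+\omega)\,b ,\tag{3}$$

with $b=\psi=0$ where $u=0$. The summand of $\widehat T(\psi)$ is then

$$\boxed{\;Z=\begin{cases} b(W)&\text{if the point is not audited,}\\ u(W)&\text{if it is audited and clean,}\\ -\frac{1-\pi(W)}{\pi(W)}\,b(W)&\text{if it is audited and a contaminant.}\end{cases}\;}\tag{4}$$

**Random Audits.** Let $[u]_c=u\min\{1,c/\|u\|\}$ denote Huber's clipping.

**Theorem 3.1 (Huber clipping is minimax).** *Let $m/N\to\rho\in(0,1)$. There exist $u\in\mathcal U$ and $c>0$ such that*

$$\rho\,\mathbb E_q(\|u\|-c)_+=\beta c,\qquad \rho u+(1-\rho)[u]_c\ \text{ is a gradient}.\tag{5}$$

*For any such pair,*

$$R_{\rm ran}\simeq\frac{V_{\rm ran}}N,\qquad V_{\rm ran}=\frac1\alpha\,\mathbb E_q\langle u,\psi_0\rangle .$$

*The constant is attained by the rule with $\pi=\rho$ and $\omega=\rho(\|u\|/c-1)_+$, for which $b=[u]_c$. The contaminant $z^\star\propto(\|u\|-c)_+\,q$ is least favourable.*

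Thus unaudited points contribute a clipped score, and points verified to be clean contribute the full score. Each detected contaminant is subtracted with a weight that cancels the undetected ones on average.

**Designed Audits.** We next attach a price $\lambda>0$ to each label. Define

$$F_\lambda(u,\omega)=\sup_{0<\pi\le1}(1+\omega)\Big\{\frac{\pi\|u\|^2}{\pi+\omega}-\lambda\pi\Big\},$$

$$G(\lambda)=\sup\Big\{2\,\mathbb E_q\langle u,\psi_0\rangle-\mathbb E_qF_\lambda(u,\omega):\ u\in\mathcal U,\ \omega\ge0,\ \mathbb E_q\omega\le\beta\Big\}.\tag{6}$$

This is a concave program. For $\omega>0$, the best audit probability in $[0,1]$ is

$$\pi=\min\big\{1,\ (\|u\|\sqrt{\omega/\lambda}-\omega)_+\big\}.\tag{7}$$

**Theorem 3.2 (Optimal audit).** *Let $m/N\to\rho\in(0,1)$. Then*

$$R_{\rm des}\simeq\frac{V_{\rm des}}N,\qquad V_{\rm des}=\frac1\alpha\sup_{\lambda>0}\Big\{G(\lambda)-\frac{\lambda\rho}{\alpha}\Big\}.$$

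*The constant is attained by mixing rules that solve (6)–(7). A pilot sets the price, and the remaining points are audited independently.*

Further rounds of adaptation therefore give no first-order gain. When labels are scarce, the rule at the maximizing price has the following form.

**Proposition 3.3 (Redescending score).** *If $\rho\le\epsilon$, the supremum in Theorem 3.2 is attained at some $\lambda>0$. For the corresponding rule there is $\kappa\in(0,1)$ such that, wherever $u\ne0$, we have $0<\pi<\kappa$ and*

$$\frac{\|u\|^2}{\lambda}=\frac{\pi(1+\kappa-2\pi)^2}{(1-\pi)(\kappa-\pi)},\qquad \frac{\|b\|^2}{\lambda}=\frac{\pi(\kappa-\pi)}{1-\pi}.\tag{8}$$

The audit probability is quadratic in $\|u\|$ near zero and tends to $\kappa$ as $\|u\|\to\infty$. The score $b$ of an unaudited point rises and then returns to zero.

**The Value of One Label.** Although (6) depends on the model, its value is nearly universal.

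**Theorem 3.4 (Exchange rate).** *For every $\rho\in(0,1)$,*

$$\frac{\beta\sigma^2}{\rho}\le V_{\rm des}\le\frac{\beta\sigma^2}{\rho}+\sigma^2 .\tag{9}$$

*If $m\to\infty$ and $m/N\to0$ at any rate, then*

$$R_{\rm des}\simeq\frac{\epsilon}{1-\epsilon}\cdot\frac{\sigma^2}{m}.$$

*This constant is attained by the weights and audit of Theorem 2.1, applied to $\psi_0$ with $\tau^2=\sigma^2/\beta$.*

**Remark 3.5 (Unknown centre).** The radius $h$ stays fixed as $N\to\infty$, so the centre is needed only to fixed accuracy. A TV-compact set of targets satisfying our assumptions is covered by finitely many such neighbourhoods. A minimum-distance estimate from $\sqrt m$ further audits selects a correct one with error probability $e^{-\Omega(\sqrt m)}$. The worst-case risk over the set is then governed by the supremum of the local constants.

## 4 Examples

**Example 1 – MMD Estimation.** Let $\mathcal Q$ be unrestricted, so that $\psi_0$ is the only gradient. Then (5) gives $\rho(\|u\|-c)_+=(\|\psi_0\|-c)_+$, and Theorem 3.1 becomes

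$$\mathbb E_q(\|\psi_0\|-c)_+=\beta c,\qquad \widetilde I=\min\{1,c/\|\psi_0\|\},\tag{10}$$

$$V_{\rm ran}=\frac1\alpha\Big\{\sigma^2+\frac{1-\rho}{\rho}\,\mathbb E_q\big[\|\psi_0\|(\|\psi_0\|-c)_+\big]\Big\}.$$

The minimax proxy is Huber's weight function, and it does not depend on the audit rate.

For a bounded kernel with feature map $\phi$, write $\mu_q=\mathbb E_q\phi$. Estimating the embedding $\mu_q$ corresponds to $\psi_0=\phi-\mu_q$. Estimating $\mathrm{MMD}^2(p,q)$ against a known reference $p$ corresponds to $\psi_0=2\langle\mu_q-\mu_p,\phi-\mu_q\rangle$. In the latter case the estimator of [7] needs no change apart from its proxy.

**Corollary 4.1.** *Let the target be $q$, let $p$ be known, and let $m/N\to\rho\in(0,1)$. With the proxy (10), the error of CC–MMD is the sum of an $O_{\mathbb P}(1/N)$ remainder and a centred term of variance at most $(V_{\rm ran}+o(1))/N$. This holds uniformly over $z$ and $\epsilon'\le\epsilon$. It remains true when $\psi_0$ and $c$ are estimated from an audited pilot of diverging size $o(N)$.*

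**Example 2 – Gaussian Location.** Let $\mathcal Q=\{\mathcal N(\theta,1)\}$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A multiple of the residual solves (5). Residuals are clipped at the level $c_0$ given by the first equation below:

$$\frac{2\varphi(c_0)}{c_0}-2\Phi(-c_0)=\frac{\epsilon}{(1-\epsilon)\rho},\qquad \frac1{V_{\rm ran}}=\alpha\big\{\rho+(1-\rho)(2\Phi(c_0)-1)\big\}.$$

That equation is Huber's [3], with the contamination odds divided by $\rho$. The table reports $1/(\rho V)$, the worst-case number of clean observations that one label is worth. The last column uses (9). The first row has the contamination and audit rates of the regression experiment in [7].

| $\epsilon$ | $\rho$ | $c_0$ | Audit-only | Random audit, minimax | Designed audit, minimax |
|---|---|---|---|---|---|
| 0.40 | 2/15 | 0.134 | 0.60 | 1.02 | at least 1.25 |
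| 0.10 | 0.05 | 0.256 | 0.90 | 4.35 | at least 6.2 |
| 0.01 | 0.01 | 0.434 | 0.99 | 33.9 | at least 49.7 |

The lower bound of Theorem 3.4 also has a finite-sample form, in which $\epsilon$ and the dimension may vary.

**Proposition 4.2.** *For $\mathcal Q=\{\mathcal N(\theta,I_d):\|\theta\|\le1\}$ and every pool size, any designed audit and estimator have worst-case risk at least*

$$\frac{\beta d}{m}\Big\{1-C\Big(\frac{d^2}{m\epsilon\alpha}\Big)^{1/3}\Big\},$$

*where $C$ is an absolute constant.*

## 5 Discussion

In the minimax estimator, the audit removes the bias and a robust weight function controls the variance of that removal. The right weight function depends on how labels are collected. A random audit calls for Huber's weights. A sparse designed audit calls for Cauchy weights, with labels spent in proportion to the weight withheld from each point.

**Limitations and Open Challenges.** The exact constants are asymptotic for a fixed model and a known bound $\epsilon$. The condition $\sigma>0$ excludes the squared MMD at $p=q$, although it does not exclude estimating the embedding there. Audit labels are assumed correct. The results concern the worst contaminant, and an accurate upstream classifier can do better against a benign one. We have not determined the exact constant under a guarantee on that classifier's accuracy.

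## References

[1] B. Peirce. Criterion for the rejection of doubtful observations. *Astron. J.* 2, 1852.

[2] S. Newcomb. A generalized theory of the combination of observations so as to obtain the best result. *Amer. J. Math.* 8, 1886.

[3] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[4] J. R. Collins. Robust estimation of a location parameter in the presence of asymmetry. *Ann. Statist.* 4, 1976.

[5] F. Hampel, E. Ronchetti, P. Rousseeuw and W. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[6] H. Rieder. *Robust Asymptotic Statistics*. Springer, 1994.

[7] N. Gligić and A. Farahi. Robust-by-design distributional learning from contaminated samples. arXiv:2610.40884, 2026.

[8] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[9] J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 1994.

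[10] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic. Prediction-powered inference. *Science* 382, 2023.

[11] T. Zrnic and E. Candès. Active statistical inference. arXiv:2403.03208, 2024.

[12] V. L. Ma and E. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.

[13] X. Wang, Y. Huo, L. Peng and C. Zou. Learning U-statistics with active inference. arXiv:2605.11638, 2026.

[14] P. Li, T. Zrnic and E. Candès. Robust sampling for active statistical inference. *NeurIPS*, 2025.

[15] T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

[16] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[17] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[18] Z. Chen, S. Compton, D. Kane and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

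[19] S. Chaudhuri, J. Li and T. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.

## Related Work

Our problem joins minimax robustness, estimation with partially observed labels, and learning with a small trusted sample.

**Minimax robustness.** Huber [3] solves the variance game for symmetric contamination of a location model. Collins [4] permits asymmetry outside a central interval and uses scores that vanish there. For contamination of order $N^{-1/2}$, clipped affine transforms of the score are optimal among asymptotically linear estimators [5, 6]. The first equation in (5) is Rieder's clipping equation with squared radius $\beta/\rho$. The argument that a worst-case contaminant forces clipping is due to this literature.

**Partially observed labels.** The sum (1) is an augmented inverse-probability-weighted estimator. Its efficiency theory at a fixed data law is due to Robins, Rotnitzky and Zhao [9], and the same form underlies prediction-powered inference [10]. Active inference adapts Neyman allocation to a given predictor [11–13], and [14] protects the allocation against poor uncertainty estimates. For fixed $\omega$, (7) is an allocation of this kind. Armstrong [15] shows that sequential designs cannot beat optimized efficiency bounds at a fixed law. Our lower bounds use that principle together with the van Trees argument of [16].

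**Trusted samples.** Semi-verified learning combines untrusted data with a few clean observations and studies rates, mainly in high dimension [17–19]. An audit also identifies contaminants, and the third line of (4) uses them. Hiding many candidate targets under one pool density is a standard device, used for example in [18].

**Positioning.** The audit model and the correction come from [7], which does not address optimality. To our knowledge, the minimax constants over unrestricted contaminants, the rules that attain them and the exchange rate of Theorem 3.4 are new.

## A Assumptions

Call a family of laws *regular* if it is indexed by $t$ in a ball around $0\in\mathbb R^\ell$ and has positive densities $q_t$ with the following two properties. They are continuously differentiable in $t$, and $\sup_tq_t(1+\|\nabla\log q_t\|^2)$ is integrable.

**Assumption A.1 (Smooth submodels).** The space $\mathcal T$ is a closed linear space of mean-zero functions in $L^2(q)$. For every $\ell$ and $s\in\mathcal T^\ell$, the model contains a regular family with $q_0=q$ and score $s$ at zero. Along it, $\theta(q_t)$ is continuously differentiable, with $\partial_{t_i}\theta(q_t)|_{t=0}=\mathbb E_q[\psi_0s_i]$.

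**Assumption A.2 (Estimation from clean data).** The functional $\theta$ is bounded near $q$. There is a constant $C$ with the following property. For each gradient $\psi$ and bounded $f$, the functional $D(q')=\theta(q')-\mathbb E_{q'}f$ has estimators from $n$ clean observations such that

$$\lim_{h\downarrow0}\limsup_{n\to\infty}\sup_{\mathrm{TV}(q',q)\le h}n\,\mathbb E\|\widehat D-D(q')\|^2\le C\,\mathbb E_q\|f-\psi\|^2 .$$

Both assumptions hold in the unrestricted model when $\theta$ is a function of a bounded embedding with Lipschitz derivative. For A.1, use the tilt

$$dq_t/dq\ \propto\ 1+\tanh\langle t,s\rangle .\tag{11}$$

For A.2, evaluate $D$ at the empirical distribution.

They also hold for continuously differentiable functionals in a regular parametric model, provided the information is nonsingular and the parameter is TV-continuous at $q$. There $D$ has derivative $\mathbb E_q[(\psi-f)s^\top]$ at the centre. It suffices to plug in a root-$n$ estimator confined to a small neighbourhood, such as one that inverts the means of truncated scores.

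## B Proofs

### B.1 The design-based bound

*Proof of Theorem 2.1.* Write $f_j=f(W_j)$ and $y=N^{-1}\sum_j(1-\widetilde I_j)$. We may assume $y>0$. Then $\pi_j=m(1-\widetilde I_j)/(Ny)$, and independence of the draws bounds the design variance by

$$\frac ym\cdot\frac1N\sum_{j:f_j\ne0}\frac{(I_j-\widetilde I_j)^2\|f_j\|^2}{1-\widetilde I_j}.$$

The weights satisfy $\widetilde I_j\|f_j\|^2=\tau^2(1-\widetilde I_j)$. The summand therefore equals $\|f_j\|^2-\tau^2(1-\widetilde I_j)$ if $I_j=1$, and $\tau^2-\tau^2(1-\widetilde I_j)$ if $I_j=0$. Both expressions are nonnegative when $f_j=0$. Hence the variance is at most $y(S+\tau^2\epsilon_N-\tau^2y)/m$. Maximizing over $y$ gives the claim. ∎

### B.2 Existence of an equilibrium

We treat two cases together. In the *designed case*, $\lambda>0$, $F=F_\lambda$, and $\pi$ is given by (7). In the *random case*, $\lambda=0$, $\pi=\rho$, and $F(u,\omega)=\rho(1+\omega)\|u\|^2/(\rho+\omega)$. Let $G$ denote the value of (6) for this $F$.

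For a rule, define

$$A=\pi\|u\|^2+(1-\pi)\|b\|^2,\qquad B=\frac{1-\pi}{\pi}\|b\|^2,\qquad \iota=\frac{\omega\|u\|^2}{(\pi+\omega)^2},$$

all equal to zero where $u=0$. By (4), $A$ and $B$ are the second moments of $Z$ at a clean point and at a contaminant. Substitution in (3) gives

$$\langle u,\psi\rangle=A+\omega B=(1+\omega)(\|b\|^2+\pi\iota).\tag{12}$$

**Lemma B.1.** *In both cases (6) has a maximizer $(u,\omega)$, and there is $\nu>0$ such that:*

1. *$\psi$ is a gradient and $\mathbb E_q\omega=\beta$.*
2. *$B+\lambda\pi\le\nu$ everywhere, with equality where $\omega>0$.*
3. *In the designed case, $\omega$ and $\pi$ are positive exactly where $u\ne0$. Moreover, $\iota=\lambda$ where $0<\pi<1$, and $\iota\ge\lambda$ where $\pi=1$.*

*Consequently,*

$$G=\mathbb E_q[A+\lambda\pi]+\beta\nu .\tag{13}$$

*Proof.* The identity

$$\frac{\pi(1+\omega)}{\pi+\omega}\|u\|^2=\pi\|u\|^2+\pi(1-\pi)\frac{\|u\|^2}{\pi+\omega}$$

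shows that $F$ is jointly convex. Also $0\le F\le\|u\|^2$. Hence

$$J(u)=\inf\{\mathbb E_qF(u,\omega):\omega\ge0,\ \mathbb E_q\omega\le\beta\}$$

is convex and continuous on $\mathcal U$. It grows quadratically, because $F\ge\rho\|u\|^2$ in the random case and $F\ge\|u\|^2-\lambda(1+\omega)$ in the designed case. Thus $2\mathbb E_q\langle u,\psi_0\rangle-J(u)$ has a maximizer $u$. Its value at $\psi_0$ is at least $\sigma^2$, so $u\ne0$.

In the random case, choose $c>0$ with $\rho\,\mathbb E_q(\|u\|/c-1)_+=\beta$. The function $\omega=\rho(\|u\|/c-1)_+$ minimizes $F+\nu\omega$ pointwise for $\nu=(1-\rho)c^2/\rho$. It therefore attains $J(u)$. Since $b=[u]_c$, statement 2 holds.

In the designed case, $F$ vanishes for $\omega\ge\|u\|^2/\lambda$. We may thus restrict to $0\le\omega\le\|u\|^2/\lambda$, a weakly compact subset of $L^1(q)$. The objective is convex and, by Fatou's lemma, lower semicontinuous, so $J(u)$ is attained.

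The constraint $\mathbb E_q\omega\le\beta$ is strictly feasible. It therefore has a multiplier $\nu\ge0$ such that $\nu(\mathbb E_q\omega-\beta)=0$ and $\omega$ minimizes $F+\nu\omega$ almost everywhere. Set $u=\omega=0$ on the exceptional set. For $u\ne0$ and small $\omega$ we have $F=(1+\omega)(\|u\|-\sqrt{\lambda\omega})^2$, whose slope at zero is $-\infty$. So $\omega>0$ exactly where $u\ne0$. There the maximizer (7) is unique, and the envelope theorem gives

$$\nabla_uF=2\psi,\qquad -\partial_\omega F=\frac{\pi(1-\pi)\|u\|^2}{(\pi+\omega)^2}+\lambda\pi=\nu .\tag{14}$$

In both cases, $u$ maximizes the objective of (6) with $\omega$ held fixed. We may differentiate under the expectation because $\|\nabla_uF\|\le2\|u\|$. This gives $\psi-\psi_0\perp\mathcal U$.

If $\nu=0$ in the designed case, (14) forces $\pi=0$ and $\psi=0$, contradicting $\sigma>0$. Hence $\nu>0$, $\mathbb E_q\omega=\beta$, and $\pi>0$ where $u\ne0$. Statement 2 is now (14), and the rest of statement 3 follows from (7).

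Finally, $F=\langle u,\psi\rangle-\lambda\pi(1+\omega)$ and $\mathbb E_q\langle u,\psi_0\rangle=\mathbb E_q\langle u,\psi\rangle$. By (12),

$$G=\mathbb E_q\big[A+\lambda\pi+\omega(B+\lambda\pi)\big],$$

which is (13). ∎

In the random case $\psi=\rho u+(1-\rho)[u]_c$ and $G=\mathbb E_q\langle u,\psi_0\rangle$. The lemma therefore supplies a solution of (5). Conversely, every solution of (5) satisfies statements 1 and 2, which are all that the risk bounds below use in this case.

We also record a growth bound. For constant $\pi\in(0,1]$ we have $F_\lambda\ge\pi\|u\|^2-\lambda\pi(1+\omega)$, so $G(\lambda)\le\sigma^2/\pi+\lambda\pi/\alpha$. Hence

$$G(\lambda)=O(\sqrt\lambda)\qquad(\lambda\to\infty).\tag{15}$$

### B.3 Upper bounds in Theorems 3.1 and 3.2

**The pilot.** Fix $\gamma\in(0,1/8)$ and set aside $n=\lceil\gamma m\rceil$ audited points, chosen independently of the data. Let $\widehat\alpha$ be their clean fraction, clipped to $[\alpha,1]$. For a rule from Lemma B.1, put $f=\psi\mathbf 1\{\|u\|\le K\}$ and compute $\widehat D$ from the clean pilot points. Compute $\widehat T(f)$ from points outside the pilot. Project (2) onto a fixed ball containing the possible values of $\theta$. This projection makes events of exponentially small probability negligible.

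Before projection,

$$\widehat\theta-\theta(q')=\frac{\widehat T-\mathbb E\widehat T}{\widehat\alpha}+\{\widehat D-D(q')\}+\Big(\frac{\alpha'}{\widehat\alpha}-1\Big)\mathbb E_{q'}f .\tag{16}$$

We take limits in the order $m\to\infty$, $h\downarrow0$, $K\to\infty$, $\gamma\downarrow0$. Use Assumption A.2 and $\|\mathbb E_qf\|^2\le\mathbb E_q\|f-\psi\|^2$. After the first two limits, $m$ times the mean square of the last two terms is $O(\gamma^{-1}\mathbb E_q\|f-\psi\|^2)$. This vanishes as $K\to\infty$. Also $\widehat\alpha-\alpha'\to0$ in probability, uniformly over the class. It remains to bound $\operatorname{Var}(\widehat T)/\alpha'^2$ given the pilot.

**One rule.** Let $v=\alpha'^{-2}\,\mathbb E[\|Z\|^2\mathbf 1\{\|u\|\le K\}]$ and $e=\mathbb E\,\pi(W)$, both under the actual pool law. Since $\alpha'\ge\alpha$ and $\lambda\pi\le\nu$,

$$\alpha^2v\le\alpha\,\mathbb E_{q'}[A\mathbf 1\{\|u\|\le K\}]+\epsilon'\,\mathbb E_zB,$$

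$$\lambda e\le\alpha\,\mathbb E_{q'}[\lambda\pi]+(\epsilon-\epsilon')\nu+\epsilon'\,\mathbb E_z[\lambda\pi].$$

The integrands under $q'$ are bounded, so replacing $q'$ by $q$ costs $O(h)$. Adding the two bounds and applying Lemma B.1 gives, for every $z$,

$$\alpha^2v+\lambda e\le\alpha G+O(h).\tag{17}$$

**Random audits.** Keep the remaining $m-n$ audited points and enough unaudited ones to make $N_1=\lfloor(m-n)/\rho\rfloor$ in total. Apply (1) with $\pi_j=(m-n)/N_1\to\rho$. Given the audit set, the summands are independent, so $\operatorname{Var}(\widehat T)/\alpha'^2\le(v+o(1))/N_1$. We have $N_1/N\to1-\gamma/\rho$. Thus (17) gives the constant $G/\alpha=V_{\rm ran}$.

**Designed audits.** Take prices $\lambda_i=i\eta$ for $1\le i\le M$. By (15), we can choose $M$ with $\alpha G(\lambda_M)<\lambda_M\rho/2$. The corresponding rules satisfy

$$v_i\le V_{\rm des}+\alpha^{-2}\lambda_i(\rho-e_i)+O(h),\qquad e_M\le\rho/2+O(h).$$

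Estimate each $e_i$ by its pilot average $\widehat e_i$, and put $\rho_1=(1-2\gamma)\rho$. If $\widehat e_1\le\rho_1$, use the first rule. Otherwise choose $i$ with $\widehat e_i>\rho_1\ge\widehat e_{i+1}$. Assign each remaining point independently to one of these two rules, with weights that make the estimated audit rate $\rho_1$, and audit it with that rule's probability. Combine the functions $f$ and the estimates $\widehat D$ with the same weights. The grid is finite, so the last two terms of (16) remain negligible.

By Hoeffding's inequality, outside an event of exponentially small probability all the $\widehat e_i$ are accurate to $\gamma\rho/2$, the required index exists, and at most $m$ labels are requested. Stop if the budget would be exceeded. The selected rule or mixture has

$$v\le V_{\rm des}+\alpha^{-2}(\eta+3\gamma\lambda_M)+O(h),$$

and $\operatorname{Var}(\widehat T)/\alpha'^2\le v/(N-n)$. Take the limits above and then $\eta\downarrow0$. ∎

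### B.4 Lower bounds in Theorems 3.1 and 3.2

Let $P_\ell$ project onto the first $\ell$ vectors of an orthonormal basis of $\mathcal H$, and identify its range with $\mathbb R^\ell$.

**Lemma B.2 (van Trees inequality for audits).** *Consider a regular family of laws of $(W,I)$, indexed by $t\in\mathbb R^\ell$, with score $S_t$ and a continuously differentiable target $\theta_t$. Let*

$$b_t=\mathbb E_t[S_t\mid W],\qquad \iota_t=\mathbb E_t[\|S_t-b_t\|^2\mid W].$$

*Let $\varpi$ be a compactly supported $C^1$ prior density with $\mathcal I(\varpi)=\int\|\nabla\varpi\|^2/\varpi<\infty$. Every audit and estimator satisfy*

$$\sup_t\mathbb E_t\|\widehat\theta-\theta_t\|^2\ge\frac{\big(\int\operatorname{div}(P_\ell\theta_t)\,\varpi\big)^2}{\int\big\{N\,\mathbb E_t\|b_t\|^2+\mathbb E_t\sum_{j\in L}\iota_t(W_j)\big\}\varpi+\mathcal I(\varpi)} .$$

*Proof.* Given the pool and the auditor's randomization, the labels are independent. Each choice of index uses only labels already seen, so every unseen label keeps its conditional law. The conditional expectation of the full score given the observations is therefore

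$$\bar S=\sum_jb_t(W_j)+\sum_{j\in L}\{S_t(W_j,I_j)-b_t(W_j)\}.$$

Given the pool, the second sum is a martingale in the order of auditing. Thus $\mathbb E_t\bar S=0$, and $\mathbb E_t\|\bar S\|^2$ is the expression in braces.

By projection we may assume that $\widehat\theta$ is bounded. Regularity then gives $\operatorname{div}\mathbb E_tP_\ell\widehat\theta=\mathbb E_t\langle P_\ell\widehat\theta,\bar S\rangle$. Integration by parts yields

$$\int\operatorname{div}(P_\ell\theta_t)\,\varpi=\int\mathbb E_t\big\langle P_\ell(\widehat\theta-\theta_t),\ \bar S+\nabla\log\varpi\big\rangle\,\varpi .$$

The Cauchy–Schwarz inequality completes the proof. ∎

**The least favourable family.** Take a rule from Lemma B.1. Set $z^\star=\omega q/\beta$ and $g=-(1-\pi)u/(\pi+\omega)$, with $g=0$ where $u=0$. Then $\omega\|g\|^2=(1-\pi)^2\iota$. This is at most $\lambda$ in the designed case and at most $\|u\|^2/\rho$ in the random case, so $g\in L^2(z^\star)$. Since $u+\omega g=\psi$ has mean zero under $q$,

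$$\mathbb E_{z^\star}g=-\mathbb E_qu/\beta .$$

Let $q_t$ be a submodel with score $P_\ell(u-\mathbb E_qu)$. Let $z_t$ be the tilt (11) of $z^\star$ with score $P_\ell(g-\mathbb E_{z^\star}g)$. For $\|t\|\le\delta$, let the clean fraction be

$$\alpha_t=\alpha\big\{1+\langle t,P_\ell\mathbb E_qu\rangle+\delta\|\mathbb E_qu\|\big\}\ge\alpha .$$

For small $\delta$, this family is regular and lies in the class defining $R(h)$. At $t=\delta=0$, its score is $P_\ell u$ on clean points and $P_\ell g$ on contaminants. The pool law is then $r=\alpha(1+\omega)q$, and

$$b_0=P_\ell\frac{u+\omega g}{1+\omega}=P_\ell b,\qquad \iota_0=\frac{\omega}{(1+\omega)^2}\|P_\ell(u-g)\|^2\le\iota .$$

For a random audit, $\mathbb E_t\sum_{j\in L}\iota_t(W_j)=m\,\mathbb E_t\iota_t$. For every designed audit,

$$\sum_{j\in L}\iota_t(W_j)\le\lambda m+\sum_{j=1}^N(\iota_t(W_j)-\lambda)_+ .$$

Insert these expressions in Lemma B.2. Let $N\to\infty$ and then $\delta\downarrow0$, using dominated convergence. In the designed case, Lemma B.1 gives $(\iota-\lambda)_+=\pi(\iota-\lambda)$. So in both cases, (12) bounds the limiting denominator, divided by $N$, by

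$$\alpha\,\mathbb E_q\big[(1+\omega)\{\|b\|^2+\pi(\iota-\lambda)\}\big]+\lambda\rho=\alpha\,\mathbb E_qF+\lambda\rho .$$

The integrated divergence tends to $\mathbb E_q\langle u,P_\ell\psi_0\rangle$. Let $\ell$ exhaust the basis, and use $x^2/y\ge2x/\alpha-y/\alpha^2$. For every $h>0$,

$$\liminf_NNR(h)\ge\frac1\alpha\Big\{2\,\mathbb E_q\langle u,\psi_0\rangle-\mathbb E_qF-\frac{\lambda\rho}\alpha\Big\}=\frac1\alpha\Big\{G-\frac{\lambda\rho}{\alpha}\Big\}.$$

This proves Theorem 3.1. Taking the supremum over $\lambda$ proves Theorem 3.2. ∎

### B.5 The redescending score

*Proof of Proposition 3.3.* The function $G$ is $1/\alpha$-Lipschitz, with $G(0+)=\sigma^2$. Evaluate (6) at $u=\psi_0$ and $\omega=\beta\|\psi_0\|^2/\sigma^2$. Where $\psi_0\ne0$, the nonnegative ratio $(\|\psi_0\|^2-F_\lambda)/\lambda$ tends to $1+\omega$ as $\lambda\downarrow0$. Fatou's lemma gives

$$\liminf_{\lambda\downarrow0}\frac{G(\lambda)-\sigma^2}{\lambda}\ge q(\psi_0\ne0)+\beta>\frac\rho\alpha .$$

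Together with (15), this shows that the supremum is attained at some $\lambda>0$. Hold the rule for this price fixed and differentiate the objective in $\lambda$. We obtain $\mathbb E_q[\pi(1+\omega)]=\rho/\alpha$.

Put $\kappa=\nu/\lambda$. By Lemma B.1, $\omega B=\pi(1-\pi)\iota=\lambda\pi(1-\pi)$, and hence

$$\kappa\omega=\pi(1-\pi)+\pi\omega .$$

Taking expectations gives $\kappa\beta=\rho/\alpha-\mathbb E_q\pi^2$. Thus $\kappa<\rho/\epsilon\le1$.

Where $u\ne0$, we now have $0<\pi\le\kappa<1$ and $B=\lambda(\kappa-\pi)>0$. This gives $\pi<\kappa$ and the second identity in (8). The first follows from $\omega=\pi(1-\pi)/(\kappa-\pi)$ and $\iota=\lambda$. ∎

### B.6 The exchange rate

*Proof of Theorem 3.4.* For the upper bound in (9), put $\zeta=\rho/(\alpha\rho+\epsilon)<1$. In the definition of $F_\lambda$, choose $\pi=\zeta\omega/(1-\zeta+\omega)$. This gives

$$F_\lambda\ge\zeta\|u\|^2-\lambda H(\omega),\qquad H(\omega)=\zeta\omega+\frac{\zeta^2\omega}{1-\zeta+\omega}.$$

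The inequality also holds at $\omega=0$, where $F_\lambda=\|u\|^2$. The function $H$ is increasing and concave, with $H(\beta)=\rho/\alpha$. By Jensen's inequality, $G(\lambda)-\lambda\rho/\alpha\le\sigma^2/\zeta$. Dividing by $\alpha$ gives the bound.

We next prove a lower bound that is valid for every pool size. Let $q_t$ be a submodel whose score $s_t$ satisfies $s_0=P_\ell\psi_0$. Fix $\lambda>\sigma^2/\beta$. Since $\alpha(1+\sigma^2/\lambda)<1$, dominated convergence gives, for small $\delta$,

$$\alpha\int\sup_{\|t\|\le\delta}q_t\big(1+\|s_t\|^2/\lambda\big)<1 .\tag{18}$$

Choose a probability density $r$ strictly above $\alpha$ times this supremum, and set $z_t=(r-\alpha q_t)/\epsilon$. The pool has law $r$ for every $t$, so $b_t=0$. A point is clean with conditional probability $\alpha q_t/r$. At every point, therefore,

$$\iota_t=\frac{\alpha q_t\|s_t\|^2}{r-\alpha q_t}\le\lambda .$$

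The family is regular, and the denominator in Lemma B.2 is at most $m\lambda+\mathcal I(\varpi)$. Let $m\to\infty$, then $\delta\downarrow0$, then let $\ell$ exhaust the basis, and finally let $\lambda\downarrow\sigma^2/\beta$. We obtain $\liminf mR_{\rm des}(h)\ge\beta\sigma^2$. This gives the lower bounds in both parts of the theorem.

For the upper bound when $m/N\to0$, use the pilot of Section B.3 with $f=\psi_0\mathbf 1\{\|\psi_0\|\le K\}$. Apply Theorem 2.1 to the other $N-n$ points with $m-n$ draws. Then

$$\operatorname{Var}(\widehat T)\le\frac{K^2}{N-n}+\frac{\mathbb E(S+\tau^2\epsilon_N)^2}{4\tau^2(m-n)} .$$

The quantity $S+\tau^2\epsilon_N$ is an average of bounded i.i.d. terms. Because $\epsilon'\le\alpha'\beta$, its mean is at most $2\alpha'\sigma^2+O(h)$. Hence

$$\limsup\ m\operatorname{Var}(\widehat T)/\alpha'^2\le\frac{\beta\sigma^2}{1-\gamma}+O(h),$$

and (16) completes the proof. ∎

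### B.7 The examples

*Proof of Corollary 4.1.* Let $a_j$ be the expression in braces in (1). These weights are uniformly bounded. The pair sums $\widehat A_{qq}$ and $\widehat B_{qq}$ of [7] differ by $O(N)$ from $\|\sum_ja_j\phi(W_j)\|^2$ and $(\sum_ja_j)^2$. Indeed, they differ only in the diagonal and in the pair weight

$$\frac{N(N-1)}{m(m-1)}=\frac{N^2}{m^2}+O(1/N).$$

CC–MMD therefore equals

$$\Big\|\frac{\widehat T(\phi)}{\widehat T(1)}-\mu_p\Big\|^2+O_{\mathbb P}(1/N)=\mathrm{MMD}^2(p,q)+\frac{\widehat T(\psi_0)}{\alpha'}+O_{\mathbb P}(1/N).$$

All terms are bounded, so the expansion is uniform. Inequality (17) with $h=0$ bounds the variance of the linear term, and no truncation is needed.

A consistent estimate of $\mu_q$ gives a uniformly consistent estimate of $\psi_0$. The empirical version of (10) then estimates its unique positive root $c$ consistently. The estimated proxy thus converges uniformly, and the same argument applies given the pilot. ∎

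*Proof of Proposition 4.2.* Let $x=\{d^2/(m\epsilon\alpha)\}^{1/3}$. We may assume that $x$ is below a small absolute constant, since otherwise the claim is trivial. Take $q_t=\mathcal N(t,I_d)$ and $\delta=x\epsilon/\sqrt d$. For $\|t\|\le\delta$ we have $q_t/q_0\le e^{\delta\|w\|}$ and $\|s_t\|\le\|w\|+\delta$.

Gaussian moment bounds show that the integral in (18) is at most $(1+C_1x\epsilon)(1+d/\lambda)$. Since

$$\frac{1}{\alpha(1+C_1x\epsilon)}\ge1+\beta(1-C_1x),$$

condition (18) holds with $\lambda=(1+C_2x)d/\beta$.

A product prior on the cube $[-\delta/\sqrt d,\delta/\sqrt d]^d$ can be chosen with $\mathcal I(\varpi)\le C_3d^2/\delta^2=C_3x\,md/\beta$. The divergence equals $d$. Applied to the family of Section B.6, Lemma B.2 bounds the risk below by

$$\frac{d^2}{m\lambda+\mathcal I(\varpi)}\ge\frac{\beta d}{m}\{1-(C_2+C_3)x\}. \qquad ∎$$
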